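# Optimal Online Differential Privacy for Symbolic Systems: The Price of Causality in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many symbolic systems must share their trajectories in real time. Several differentially private mechanisms do this for Markov chains, but the best accuracy that an online mechanism can attain has not been known. We determine it for every finite Markov chain and every horizon, up to universal constants. For every privacy parameter $\epsilon\le16$, the optimal online Hamming error is comparable to the average of the optimal offline errors over all parameters in $(0,\epsilon)$. This is a privacy counterpart of the relation between filtering and smoothing in Gaussian noise. The lower bound rests on the fact that an online mechanism can reveal only $O(\epsilon)$ nats per error. The upper bound is attained by a new mechanism that runs in time linear in the horizon. We also characterize the optimal worst-case error by packing numbers, and we treat larger $\epsilon$ up to a constant rescaling of $\epsilon$. Finally, we bound the cost of requiring feasible outputs and show that symbol-by-symbol randomization can be suboptimal by an unbounded factor.

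## 1 Introduction

A route through a road network, a sequence of operating modes, and a log of device states can each be modeled as a word generated by a Markov chain. Such words are sensitive, and they often have to be reported while they are being generated. Jones, Leahy and Hale [2] and Chen, Leahy, Jones and Hale [1] introduced word differential privacy for this purpose. The mechanisms in [1] are either offline, reading the whole word first, or online, releasing one symbol per time step.

The experiments in [1] show that an online mechanism can lose a trajectory and fail to recover it, and the authors attribute this to ignorance of the future. It is then natural to ask how much of the error is forced by causality and how much is due to the mechanism. This paper answers that question for every chain.

The first contribution is a formula for the optimal online error. Let $\mathcal E_{\rm on}$ and $\mathcal E_{\rm off}$ be the least expected Hamming errors of online and offline mechanisms. We prove that
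$$\mathcal E_{\rm on}(\epsilon)\asymp\frac1\epsilon\int_0^\epsilon\mathcal E_{\rm off}(b)\,db,\qquad 0<\epsilon\le16. \tag{1}$$
The constants do not depend on the state space, the transition matrix, the horizon, or $\epsilon$. No mixing assumption is made, and there is no additive term.

The second contribution is an efficient mechanism that attains (1). It follows a simulated run of the chain and privately decides when to replace it. A variant attains the optimal worst-case error, which we express through packing numbers. A second mechanism covers $\epsilon\ge16$.

The third contribution concerns feasible outputs. For chains whose transitions can be reversed, or quickly undone in the presence of self-loops, feasibility costs a factor that depends only on local properties of the chain. For general irreducible chains and $\epsilon\le 16$ we bound the cost and show that the bound is attained.

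The fourth contribution is a limitation of existing designs. The online mechanisms in [1] randomize one symbol at a time. For $\epsilon\le1$, every such mechanism has error at least of order $\mathcal E_{\rm on}(\epsilon^2)$.

Two recent papers continue [1]. Benvenuti, Rao and Hale [3] apply the permute-and-flip mechanism offline. Benvenuti and Hale [4] use the transition probabilities online, under a different adjacency relation and error measure. To our knowledge, no earlier work gives matching bounds over all online mechanisms for general chains.

For offline release, Boedihardjo, Strohmer and Vershynin [5] characterize the optimal worst-case error on connected metric spaces, and [6,7] relate differential privacy to rate-distortion theory. Relation (1) is modeled on the Gaussian identity of Guo, Shamai and Verdú [8], which builds on Duncan's theorem [9]. That identity concerns one fixed channel, whereas each side of (1) is optimized over all private mechanisms.

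The closest algorithmic work is by Asi, Feldman, Koren and Talwar [10]. They follow one of $K$ experts until a sparse vector test [11] rejects it. When the best expert has loss $L^*$, their loss under pure privacy is $O(L^*\log K+(\log^2K+\log n\log K)/\epsilon)$ with constant probability. With words as experts, $\log K$ typically grows linearly in $n$, and this bound is vacuous. We borrow their idea of following one candidate at a time and counting switches against a potential. Our stopping statistic is of Shiryaev–Roberts type [12] (see [13] for private change detection), and retaining old hypotheses in a mixture follows [14]. The new ingredients are a stopping rule with no dependence on the horizon and a restart rule that uses each input symbol in only one test.

Section 2 gives preliminaries and Section 3 states the problems. Section 4 develops the optimal mechanisms, and Section 5 treats feasibility. Section 6 gives comparisons and examples, and Section 7 concludes. Proofs are in the appendices.

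**Notation.** We write $[n]=\{1,\dots,n\}$, and intervals of times contain only integers. Logarithms are natural. Relative entropy and mutual information are denoted $\mathrm{KL}$ and $I$. The letter $C$ denotes a universal constant that may change between occurrences, and $A\asymp B$ means $A/C\le B\le CA$.

## 2 Preliminaries on Symbolic Systems

Fix a horizon $n$ and a Markov chain $(S,P,s_0)$ with finite state space $S$, transition matrix $P$, and initial state $s_0$. All of these are public. Let $X=X_1\cdots X_n$ be its trajectory and let $\mu$ be the law of $X$. For any word $x$ we set $x_0=s_0$.

A word $x\in S^n$ is *feasible* if $\mu(x)>0$, and $\mathcal L$ is the set of feasible words. A pair $(t,s)$ is *reachable* if $P^t(s_0,s)>0$. The Hamming distance is denoted $d$, and $d_J(x,y)$ counts only the disagreements at times in $J$.

**Definition 1 (Free energy).** For $b\ge0$, let
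$$\Phi_b(x)=-\log\sum_y\mu(y)e^{-b\,d(x,y)},\qquad \Phi(b)=\mathbb E\,\Phi_b(X).$$

The function $\Phi$ is nondecreasing and $0\le\Phi(b)\le bn$. We will use the Gibbs variational principle
$$-\log\sum_y\nu(y)e^{-f(y)}=\min_Q\big\{\mathrm{KL}(Q\|\nu)+\mathbb E_Qf\big\}, \tag{2}$$
whose minimizer is $Q\propto\nu e^{-f}$.

## 3 Privacy Background and Problem Statements

### 3.1 Basic Definitions

A *mechanism* $M$ assigns to each $x\in S^n$ a law $M(\cdot\mid x)$ for an output word $Y\in S^n$.

**Definition 2 (Word differential privacy [1]).** A mechanism is *$\epsilon$-private* if $M(y\mid x)\le e^\epsilon M(y\mid x')$ for all $y$ and all $x,x'\in S^n$ with $d(x,x')\le1$. It is *online* if, for every $t$, the law of $Y_{\le t}$ depends only on $x_{\le t}$.

Privacy is equivalent to $M(y\mid x)\le e^{\epsilon d(x,x')}M(y\mid x')$ for all pairs $x,x'$. Our optimality statements concern this definition, which has adjacency parameter $k=1$. As in [1], protection for larger $k$ is obtained by using the parameter $\epsilon/k$.

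### 3.2 Problem Statements

Let $\mathcal E_{\rm off}(\epsilon)$ be the infimum of $\mathbb E\,d(X,Y)$ over $\epsilon$-private mechanisms. Let $\mathcal E_{\rm on}(\epsilon)$ be the infimum over online ones, and $\mathcal E_{\rm feas}(\epsilon)$ the infimum over online ones whose outputs are always feasible.

**Problem 1.** Determine $\mathcal E_{\rm on}(\epsilon)$ for every chain, and attain it efficiently.

**Problem 2.** Determine $\mathcal W_{\rm on}(\epsilon)$, the infimum of $\max_{x\in\mathcal L}\mathbb E\,d(x,Y)$ over online $\epsilon$-private mechanisms.

**Problem 3.** Bound the ratio $\mathcal E_{\rm feas}(\epsilon)/\mathcal E_{\rm on}(\epsilon)$.

### 3.3 Background: The Offline Error

The exponential mechanism [15] with base measure $\mu$ outputs $y$ with probability proportional to $\mu(y)e^{-b\,d(x,y)}$. It is $2b$-private, its outputs are feasible, and its expected error is $\Phi'(b)$. We need only the following fact about offline mechanisms.

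**Lemma 1.** For every $\epsilon>0$,
$$\tfrac12\int_0^\epsilon\mathcal E_{\rm off}(b)\,db\le\Phi(\epsilon)\le6\int_0^\epsilon\mathcal E_{\rm off}(b)\,db .$$

*Proof:* See Appendix A. ∎

## 4 Optimal Online Privacy for a Markov Chain

This section solves Problems 1 and 2.

### 4.1 A Lower Bound for All Online Mechanisms

An offline mechanism can reveal a great deal of information while making almost no errors, because distant words need not be indistinguishable. An online mechanism cannot.

**Theorem 1.** Let $\kappa(\epsilon)=\epsilon+(e^\epsilon-1)(1+\sqrt{2\epsilon})^2$. For every online $\epsilon$-private mechanism $M$, there is a law $\nu$ on $S^n$ such that
$$\mathrm{KL}\big(M(\cdot\mid x)\,\|\,\nu\big)\le\kappa(\epsilon)\,\mathbb E\,d(x,Y)\quad\text{for all }x\in S^n. \tag{3}$$
Consequently, $\mathcal E_{\rm on}(\epsilon)\ge\Phi(\epsilon)/(\kappa(\epsilon)+2\epsilon)$.

*Proof:* See Appendix B. ∎

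The ratio $\kappa(\epsilon)/\epsilon$ is bounded on $(0,16]$ and tends to $2$ as $\epsilon\to0$. The law $\nu$ is constructed by feeding the mechanism its own output.

### 4.2 An Optimal Mechanism

The mechanism runs in phases. In each phase it outputs a simulated *guide* word. The phase ends when the input gives enough support to words that disagree with the guide. One such word, the *witness*, is then used to update the law of the next guide.

The mechanism uses a fixed *continuation law* $\nu_{t,s}$ on $\mathcal L$ for each reachable pair $(t,s)$. The standard choice is $\nu_{t,s}=\mu(\cdot\mid X_t=s)$.

**Mechanism 1 (Guide and witness).** Set $\gamma=\epsilon/3$, $\beta=\gamma/25$, $\tau_0=0$ and $\rho_1=\nu_{0,s_0}$. On input $x$, phase $i=1,2,\dots$ proceeds as follows, where $d_t$ abbreviates $d_{(\tau_{i-1},t]}$.

1. Independently draw a guide $z\sim\rho_i$ and a secret exponential random variable $\xi_i$ of mean one.
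2. At each time $t>\tau_{i-1}$, output $z_t$ and compute
$$h_t(y)=\beta\rho_i(y)\mathbf 1\{y_t\ne z_t\}\,e^{\beta d_t(y,z)-\gamma d_t(x,y)},\qquad H_t=\sum_{u\in(\tau_{i-1},t]}\sum_yh_u(y).$$
3. If $t=n$, set $\tau_i=n$ and terminate. Otherwise, if $\log(1+H_t)>\xi_i$, *restart*: set $\tau_i=t$, draw a witness $y$ with probability proportional to $h_t(y)$, and begin phase $i+1$ with
$$\rho_{i+1}=\frac12\rho_i+\frac1{2|W_i|}\sum_{\sigma\in W_i}\nu_{\sigma,y_\sigma},\qquad W_i=(\tau_{i-1},\tau_i]. \tag{4}$$

**Theorem 2.** Let $0<\epsilon\le16$. Mechanism 1 is online and $\epsilon$-private for any continuation laws. With the standard choice, the output $Y$ and the number $R$ of restarts satisfy
$$\mathbb E\,d(x,Y)\le C\,\Phi_\epsilon(x)/\epsilon,\qquad\mathbb E R\le C\,\Phi_\epsilon(x)\qquad\text{for every }x\in S^n .$$
It then uses $O(n\|P\|_0)$ arithmetic operations in total, where $\|P\|_0$ is the number of positive entries of $P$.

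*Proof:* See Appendix C. ∎

**Theorem 3 (Solution to Problem 1 for $\epsilon\le16$).** For every Markov chain, every $n$, and every $0<\epsilon\le16$,
$$\mathcal E_{\rm on}(\epsilon)\asymp\frac{\Phi(\epsilon)}\epsilon\asymp\frac1\epsilon\int_0^\epsilon\mathcal E_{\rm off}(b)\,db,$$
and Mechanism 1 has expected error at most $C\,\mathcal E_{\rm on}(\epsilon)$.

*Proof:* Combine Lemma 1 with Theorems 1 and 2. ∎

**Remark 1.** The transition probabilities enter only the accuracy guarantee. Privacy holds for every input, even if the chain is a poor model of the user.

### 4.3 Worst-Case Error

Let $N(r)$ be the largest size of a subset of $\mathcal L$ whose pairwise distances exceed $r$.

**Theorem 4 (Solution to Problem 2).** For every Markov chain, every $n$, and every $0<\epsilon\le16$,
$$\mathcal W_{\rm on}(\epsilon)\asymp\min_{r\ge0}\Big\{r+\frac{\log N(r)}\epsilon\Big\}.$$

*Proof:* See Appendix D. ∎

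**Remark 2.** The right-hand side is the *outer scale* of [5]. There it is an upper estimate for the quantity that governs the offline error, and it can be loose. Theorem 4 shows that it is the correct order of the online error. The proof uses Mechanism 1 with different continuation laws, which we do not claim to compute efficiently.

### 4.4 Weak Privacy

For large $\epsilon$, a single symbol can carry enough information to correct a mistake, and a different quantity governs the error. Call $t\in[n]$ *$\theta$-surprising* for $x$ if
$$P^{t-\sigma}(x_\sigma,x_t)<e^{-\theta(t-\sigma)}\quad\text{for some }0\le\sigma<t .$$
Let $A_\theta(x)$ count these times, and define
$$U(x)=\sum_{t=1}^n\big(1-P(x_{t-1},x_t)\big),\qquad\Gamma(\theta)=\mathbb E\big[A_\theta(X)+e^{-\theta}U(X)\big].$$
The next mechanism applies a filter to the randomized response of [16].

**Mechanism 2 (Filtered randomized response).** Set $\Lambda=e^{\epsilon/2}$ and $\delta=1/(1+\Lambda)$, and let $\pi_0$ be the point mass at $s_0$. At time $t$, form a random set $B_t$ that independently contains $x_t$ with probability $1-\delta$ and each other state with probability $\delta$. Set $\pi_t(s)\propto(\pi_{t-1}P)(s)\Lambda^{\mathbf 1\{s\in B_t\}}$ and output $Y_t\sim\pi_t$.

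**Theorem 5 (Solution to Problem 1 for $\epsilon\ge16$, up to rescaling).** For every Markov chain, every $n$, and every $\epsilon\ge16$,
$$\tfrac14\Gamma(2\epsilon)\le\mathcal E_{\rm on}(\epsilon)\le27\,\Gamma(\epsilon/16).$$
Mechanism 2 is $\epsilon$-private and attains the upper bound.

*Proof:* See Appendix E. ∎

Thus Mechanism 2, run with parameter $32\epsilon$, has error at most $108\,\mathcal E_{\rm on}(\epsilon)$.

## 5 Generating Feasible Runs

The outputs above can contain infeasible transitions. These can be removed by online post-processing, which preserves privacy. In cases (a) and (b) below, a feasible word chases the private output, as in the pursuit of a randomly moving robber [17].

**Theorem 6 (Solution to Problem 3).**

(a) Suppose that $P(s,s')>0$ implies $P(s',s)\ge p>0$. Then $\mathcal E_{\rm feas}(\epsilon)\le\mathcal E_{\rm on}(\epsilon)/p$ for all $\epsilon$.

(b) Suppose that $P(s,s)\ge p>0$ for all $s$, and that every transition lies on a directed cycle of length at most $\ell$. Then $\mathcal E_{\rm feas}(\epsilon)\le\ell\,\mathcal E_{\rm on}(\epsilon)/p$ for all $\epsilon$.

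(c) Suppose that $P^D(s,s')>0$ whenever $(t,s)$ and $(t+D,s')$ are reachable. Then $\mathcal E_{\rm feas}(\epsilon)\le C(1+\epsilon D)\,\mathcal E_{\rm on}(\epsilon)$ for $\epsilon\le16$.

*Proof:* See Appendix F. ∎

**Remark 3.** The factors in (a) and (b) do not depend on the size of the network. Every irreducible chain satisfies (c) for some $D$, so (1) also holds for $\mathcal E_{\rm feas}$ once $\epsilon\le1/D$. Example 3 shows that the factor in (c) cannot be improved in general.

## 6 Comparisons and Examples

Call an online mechanism *symbol-by-symbol* if the conditional law of $Y_t$ given $Y_{<t}$ depends on the input only through $x_t$. Both online mechanisms of [1] have this form. The next result combines Theorem 2 with the $\epsilon^2$ information contraction familiar from local privacy [18].

**Theorem 7.** For $\epsilon\le1$, every $\epsilon$-private symbol-by-symbol mechanism satisfies
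$$\mathbb E\,d(X,Y)\ge\frac{\Phi(\epsilon^2)}{7\epsilon^2}\ge\frac{\mathcal E_{\rm on}(\epsilon^2)}C .$$

*Proof:* See Appendix G. ∎

**Example 1 (A slowly switching device).** Let $\epsilon\le1/2$ and $n\ge4/\epsilon^2$. Consider a two-state chain that switches with probability $q=\epsilon^2$, so that every word is feasible. Since $\Phi_\epsilon(x)\le-\log\mu(x)$, we have $\Phi(\epsilon)\le nq\log(e/q)$. Mechanism 1 therefore has error $O(n\epsilon\log(1/\epsilon))$.

Now let $j=\lfloor1/q\rfloor$ and $t\ge j$. Given $X_{\le t-j}$, each value of $X_t$ has probability at least $(1-e^{-1})/2$. For an online $q$-private mechanism, the last $j$ symbols change the law of $Y_t$ by a factor of at most $e$. Hence $\mathbb P[Y_t\ne X_t]\ge1/10$, and $\mathcal E_{\rm on}(\epsilon^2)\ge n/20$. By Theorem 7, every $\epsilon$-private symbol-by-symbol mechanism errs on a constant fraction of the word. The fraction for Mechanism 1 tends to zero with $\epsilon$.

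**Example 2 (A choice of destination).** Suppose the chain moves to one of $m\ge2$ absorbing states, uniformly at random. Then $\Phi(\epsilon)=-\log\big(\frac1m+\frac{m-1}me^{-\epsilon n}\big)$. For $\epsilon\le16$ and $n\ge(\log m)/\epsilon$, the optimal online error has order $(\log m)/\epsilon$. The offline error is at most $nme^{-\epsilon n/2}$, which vanishes as $n\to\infty$. Thus the average in (1) cannot be replaced by $\mathcal E_{\rm off}(\epsilon/C)$.

**Example 3 (Two one-way loops).** Two directed cycles of length $\ell\ge2$ meet only at $s_0$, and each is chosen with probability $1/2$. Let $\ell$ divide $n$ and let $\epsilon\le1$. Here $D=\ell$ and $\Phi(\epsilon)\le(n/\ell)\log2$, so $\mathcal E_{\rm on}(\epsilon)\le Cn/(\epsilon\ell)$. A feasible online mechanism enters the wrong loop with probability at least $e^{-\epsilon}/2$ and then makes $\ell-1$ errors. Hence $\mathcal E_{\rm feas}(\epsilon)\ge n/(4e)$, and the ratio is at least $\epsilon D/C$.

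## 7 Conclusion

For $\epsilon\le16$, we determined the optimal average and worst-case errors of online word differential privacy for every Markov chain, up to universal constants. For larger $\epsilon$, we determined the average error up to a rescaling of $\epsilon$. The constants in our proofs are large, and we have neither optimized them nor evaluated the mechanisms numerically. Two questions remain open: a formula for $\mathcal E_{\rm feas}$ when the factors in Theorem 6 are large, and the analogous theory for hidden Markov models.

## Appendix A. Proof of Lemma 1

For any mechanism and any $b\ge0$,
$$\Phi(b)\le I(X;Y)+2b\,\mathbb E\,d(X,Y). \tag{5}$$
To see this, draw $X'$ from the posterior of $X$ given $Y$, conditionally independently of $X$. Then $X'\sim\mu$, $I(X;X')\le I(X;Y)$, and $\mathbb E\,d(X,X')\le2\mathbb E\,d(X,Y)$. Apply (2) with $\nu=\mu$ and with $Q$ the law of $X'$ given $X=x$, and average over $x$.

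If $M$ is $b$-private, then
$$\mathbb P[Y=y]=\sum_{x'}\mu(x')M(y\mid x')\ge M(y\mid x)e^{-\Phi_b(x)}.$$
Hence $I(X;Y)\le\Phi(b)$. Applying (5) at $2b$ gives $\Phi(2b)-\Phi(b)\le4b\,\mathcal E_{\rm off}(b)$. Therefore
$$\Phi(\epsilon)\log2\le\int_\epsilon^{2\epsilon}\frac{\Phi(b)}b\,db=\int_0^\epsilon\frac{\Phi(2b)-\Phi(b)}b\,db\le4\int_0^\epsilon\mathcal E_{\rm off}(b)\,db .$$
Conversely, $\mathcal E_{\rm off}(b)\le\Phi'(b/2)$ by Section 3.3, so the integral is at most $2\Phi(\epsilon/2)\le2\Phi(\epsilon)$. ∎

## Appendix B. Proof of Theorem 1

Let $M_t(y_{\le t}\mid x_{\le t})$ be the law of the first $t$ outputs. Each $M_t$ is $\epsilon$-private, so its support does not depend on the input. For a prefix $w$ in the support of $M_{t-1}$, define
$$p_t(s\mid w)=\frac{M_t(ws\mid ws)}{M_{t-1}(w\mid w)},\qquad Z_t(w)=\sum_sp_t(s\mid w)>0 .$$
Let $\nu$ have conditional probabilities $p_t/Z_t$. On its support, $\nu(y)=M(y\mid y)/\prod_tZ_t(y_{<t})$.

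Fix $x$, let $Y\sim M(\cdot\mid x)$, and put $e=\mathbb E\,d(x,Y)$. In this appendix we write $\exp$ for the exponential. Privacy gives $M(Y\mid x)\le\exp(\epsilon d(x,Y))M(Y\mid Y)$, so
$$\mathrm{KL}(M(\cdot\mid x)\|\nu)\le\epsilon e+\mathbb E\sum_t\log Z_t(Y_{<t}). \tag{6}$$

With $w=Y_{<t}$, define
$$r_t(s)=p_t(s\mid w)\exp(-\epsilon\mathbf 1\{s\ne x_t\}),\qquad a_t=\sum_{s\ne x_t}r_t(s).$$
By privacy, $r_t(s)\le M_t(ws\mid wx_t)/M_{t-1}(w\mid w)$. Because $M$ is online, the right side sums to one over $s$. Thus $\sum_sr_t(s)\le1$, and
$$Z_t(w)=r_t(x_t)+\exp(\epsilon)a_t\le1+(\exp(\epsilon)-1)a_t. \tag{7}$$

It remains to bound $\mathbb E\sum_ta_t$. Let $q_t$ be the conditional law of $Y_t$ given $Y_{<t}$, and put $e_t=1-q_t(x_t)$, so that $\mathbb E\sum_te_t=e$. By privacy again,
$$\prod_tr_t(Y_t)=M(Y\mid Y)\exp(-\epsilon d(x,Y))\ge M(Y\mid x)\exp(-2\epsilon d(x,Y)).$$
Hence $\mathbb E\sum_t\sum_sq_t(s)\log(q_t(s)/r_t(s))\le2\epsilon e$. On the other hand,
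$$\sum_sq_t\log\frac{q_t}{r_t}\ge2-2\sum_s\sqrt{q_tr_t}\ge\sum_s(\sqrt{q_t}-\sqrt{r_t})^2\ge(\sqrt{e_t}-\sqrt{a_t})^2 .$$
These steps use $\log u\ge2(1-u^{-1/2})$, then $\sum_s r_t(s)\le1$, then the reverse triangle inequality on the coordinates $s\ne x_t$. Minkowski's inequality now gives $\mathbb E\sum_ta_t\le(1+\sqrt{2\epsilon})^2e$. Together with (6) and (7), this proves (3).

Finally, $I(X;Y)\le\mathbb E\,\mathrm{KL}(M(\cdot\mid X)\|\nu)$. The last claim follows from (5) with $b=\epsilon$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Privacy and running time

The mechanism is online by construction. Given the earlier phases and the guide, a phase passes time $t<n$ without restarting with probability $1/(1+H_t)$. It therefore restarts at $t$ with witness $y$ with probability
$$\frac{h_t(y)}{(1+H_{t-1})(1+H_t)}, \tag{8}$$
and it reaches time $n$ with probability $1/(1+H_{n-1})$.

Consider the transcript of guides, restart times and witnesses. Its probability is a product of these factors and of factors $\rho_i(z)$ that are determined by the transcript alone. A given input symbol appears in the factor of only one phase. Changing it multiplies the numerator, and each factor of the denominator, by a number in $[e^{-\gamma},e^\gamma]$. The transcript is thus $3\gamma=\epsilon$-private, and it determines the output.

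With the standard continuation laws, a word drawn from $\rho_i$ evolves according to $P$ after time $\tau_{i-1}$. It suffices to store its marginal $\alpha_{\tau_{i-1}}$ at that time. The recursion
$$\alpha_t(s)=(\alpha_{t-1}P)(s)\,e^{\beta\mathbf 1\{s\ne z_t\}-\gamma\mathbf 1\{s\ne x_t\}}$$
gives $\sum_yh_t(y)=\beta\sum_{s\ne z_t}\alpha_t(s)$. The guide is generated one step at a time. The witness is needed only on $W_i$, where it can be sampled backward. The new marginal in (4) takes one more forward pass over $W_i$. Phase $i$ therefore costs $O(|W_i|\,\|P\|_0)$ operations.

### C.2 Analysis of one phase

Fix $x$. For a law $\rho$ and an interval $J$, write
$$F_J(\rho)=-\log\sum_y\rho(y)e^{-\epsilon d_J(x,y)} .$$
This is nonnegative and increases with $J$. Consider a phase with law $\rho$, guide $z$, threshold $\xi$ and window $W=(\tau,T]$. Call its witness $y$ *reliable* if
$$d_W(y,z)\ge\frac1{8\beta}\quad\text{and}\quad d_W(x,y)\le\frac{d_W(y,z)}4 .$$

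**Lemma 2.** Conditionally on the earlier phases, the following hold.

(i) $\beta d_W(x,z)\le1+\xi+F_W(\rho)$.

(ii) The probability of no restart up to and including time $t$ is at least $e^{-2F_{(\tau,t]}(\rho)}$.

(iii) If $\mathcal U$ is the event of restarting with an unreliable witness, then $\mathbb E[e^{\beta d_W(x,z)}\mathbf 1_{\mathcal U}]\le1/2$.

*Proof.* For fixed $y$, as $u$ runs through the times with $y_u\ne z_u$, the value $m=d_u(y,z)$ runs through $1,2,\dots$. Put $Z=e^{-F_{(\tau,t]}(\rho)}$.

(i) Since $\sum_{m=1}^k\beta e^{\beta m}\ge e^{\beta k}-1$,
$$1+H_t\ge\sum_y\rho(y)e^{\beta d_t(y,z)-\gamma d_t(x,y)}\ge e^{\beta d_t(x,z)}Z .$$
The last step uses the triangle inequality and $\beta+\gamma\le\epsilon$. At $t=T-1$ we have $\log(1+H_t)\le\xi$, and the final symbol adds at most $\beta\le1$.

(ii) Put $a=e^{-\epsilon d_t(x,z)}$. For $u\le t$ we have $d_u(x,y)\ge m-d_t(x,z)$, so
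$$H_t\le\frac1a\sum_y\rho(y)\sum_{m=1}^{d_t(y,z)}\beta e^{-24\beta m}\le\frac1a\sum_y\rho(y)\big(1-e^{-\epsilon d_t(y,z)}\big)\le\frac{1-aZ}a .$$
Thus $1+H_t\le(2-Z)/a\le1/(aZ)$. Given $z$, the required probability is at least $aZ$. Averaging over $z\sim\rho$ gives $Z^2$.

(iii) The probability (8) is at most $h_t(y)$, and
$$h_t(y)e^{\beta d_t(x,z)}\le\beta\rho(y)e^{2\beta m-24\beta d_t(x,y)} .$$
Pairs $(t,y)$ with $d_t(x,y)>m/4$ contribute at most $\sum_{m\ge1}\beta e^{-4\beta m}\le1/4$. Pairs with $m<1/(8\beta)$ contribute at most $e^{1/4}/8<1/4$. ∎

### C.3 Summing over phases

A *cost sequence* for $x$ consists of numbers $c_1,\dots,c_n\ge0$ and a set of *good* times containing $0$. Write $c(J)=\sum_{t\in J}c_t$ and $\bar c=c([n])$. We require that:

- if $\sigma$ is good, then $(\sigma,x_\sigma)$ is reachable and $F_{(\sigma,t]}(\nu_{\sigma,x_\sigma})\le c((\sigma,t])$ for all $t\ge\sigma$;
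- if $t$ is not good, then $c_t\ge\epsilon$.

**Lemma 3.** If $x$ has a cost sequence, then $\mathbb ER\le C\bar c$ and $\epsilon\,\mathbb E\,d(x,Y)\le C\bar c$.

*Proof.* Call phase $i$ *clean* if at least three quarters of the times in $W_i$ are good. If it is not clean, then
$$c(W_i)\ge\epsilon|W_i|/4. \tag{9}$$
Call it *successful* if it is clean and restarts with a reliable witness.

In a successful phase $j$, the witness $y$ differs from $x$ at no more than $|W_j|/4$ times. Hence at least half of the times $\sigma\in W_j$ are good and satisfy $y_\sigma=x_\sigma$. By (4), for all $i>j$ and $t\ge\tau_{i-1}$,
$$F_{(\tau_{i-1},t]}(\rho_i)\le(i-j+1)\log2+c((\tau_{j-1},t]). \tag{10}$$
This also holds for $j=0$ with $\tau_{-1}=0$, because $\rho_i\ge2^{1-i}\nu_{0,s_0}$.

*Restarts.* Group the times $t\in[n]$ by the integer part of $c([t])$. This gives at most $\bar c+1$ intervals $[u,v]$, each with $c((u,v])<1$. Suppose that restart $i$ occurs in $[u,v]$, and condition on the first $i$ phases.

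By Lemma 2(iii), with probability at least $1/2$, phase $i+1$ either does not restart by time $v$ or does so with a reliable witness. In the second case, $\epsilon|W_{i+1}|/4\ge75/32>1>c(W_{i+1})$, so the phase is successful by (9). Then (10) and Lemma 2(ii) show that phase $i+2$ has no restart by time $v$ with probability at least $e^{-2}/16$.

Thus, with conditional probability at least $p_0=e^{-2}/32$, restart $i+2$ does not occur in $[u,v]$. The interval therefore contains more than $2k$ restarts with probability at most $(1-p_0)^k$, even conditionally on the first phase. It follows that
$$\mathbb ER\le\frac2{p_0}(\bar c+1)\,\mathbb P[R\ge1].$$
Lemma 2(ii) gives $\mathbb P[R\ge1]\le\min\{1,2\bar c\}$, so $\mathbb ER\le6\bar c/p_0$.

*Errors.* Let $N_i$ be the number of errors in phase $i$. For the first phase, with guide $z$, Lemma 2(i) and $N_1\le d(x,z)$ give
$$\beta N_1\le(1+\xi_1+\bar c)\min\{1,\epsilon d(x,z)\}.$$
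The two factors are independent. Since $\min\{1,u\}\le2(1-e^{-u})$,
$$\mathbb E\,\beta N_1\le2(2+\bar c)(1-e^{-\bar c})\le6\bar c .$$

Each of the $R$ later phases is of at least one of three kinds.

1. *Not clean.* By (9), $\beta N_i\le\beta|W_i|\le c(W_i)$. These phases contribute at most $\bar c$.
2. *Restarting with an unreliable witness.* By Lemma 2(iii), these contribute at most $\mathbb ER/2$ in expectation.
3. *Successful or last.* Let $j$ be the preceding successful phase, or $0$ if there is none. Lemma 2(i) and (10) give
$$\beta N_i\le1+\xi_i+(i-j+1)\log2+c((\tau_{j-1},\tau_i]).$$
The differences $i-j$ sum to at most $R+1$, and each time lies in at most two of the intervals $(\tau_{j-1},\tau_i]$. Also $\mathbb E\sum_{i=2}^{R+1}\xi_i=\mathbb ER$, because $\xi_i$ is independent of whether phase $i$ begins. No such phases exist when $R=0$, so their expected contribution is at most $(2+3\log2)\mathbb ER+2\bar c$.

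Adding the contributions gives $\beta\,\mathbb E\,d(x,Y)\le9\bar c+5\mathbb ER$, and $\beta=\epsilon/75$. ∎

### C.4 A cost sequence for the standard laws

Let $V$ be a random word with law $Q(v)\propto\mu(v)e^{-\epsilon d(x,v)}$. Define
$$k_t=\mathbb E\,\mathrm{KL}\big(Q(V_t=\cdot\mid V_{<t})\,\|\,P(V_{t-1},\cdot)\big),\qquad\delta_t=\mathbb P[V_t\ne x_t].$$
Set $c_t=2(k_t+\epsilon\delta_t)$, and call $t$ good if $\delta_t\le1/2$. Times that are not good have $c_t\ge\epsilon$. By (2) and the chain rule, $\bar c=2\Phi_\epsilon(x)$.

Apply (2) to the conditional law of $V_{\sigma+1}\cdots V_t$ given $V_{\le\sigma}$, and take expectations. This gives
$$\mathbb E\,F_{(\sigma,t]}(\nu_{\sigma,V_\sigma})\le\tfrac12c((\sigma,t]).$$
If $\sigma$ is good, then $V_\sigma=x_\sigma$ with probability at least $1/2$. So $(\sigma,x_\sigma)$ is reachable, and nonnegativity of $F$ gives $F_{(\sigma,t]}(\nu_{\sigma,x_\sigma})\le c((\sigma,t])$. Lemma 3 now proves the theorem. ∎

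## Appendix D. Proof of Theorem 4

For reachable $(\sigma,s)$, define
$$G(\sigma,s)=\min_\nu\ \max_{x\in\mathcal L:\,x_\sigma=s}\ -\log\sum_y\nu(y)e^{-\epsilon d_{(\sigma,n]}(x,y)},$$
where $\nu$ ranges over laws on $\mathcal L$. Let $\nu_{\sigma,s}$ be a minimizer and put $G=G(0,s_0)$.

*Upper bound.* Fix $x\in\mathcal L$ and $\sigma\le t$, and let $\nu'(y)\propto\nu_{\sigma,x_\sigma}(y)e^{-\epsilon d_{(\sigma,t]}(x,y)}$. Some $x'\in\mathcal L$ with $x'_t=x_t$ satisfies
$$-\log\sum_y\nu'(y)e^{-\epsilon d_{(t,n]}(x',y)}\ge G(t,x_t).$$
The concatenation $x_{\le t}x'_{>t}$ is feasible. Evaluating $\nu_{\sigma,x_\sigma}$ against it gives
$$G(\sigma,x_\sigma)\ge F_{(\sigma,t]}(\nu_{\sigma,x_\sigma})+G(t,x_t).$$
Hence $c_t=G(t-1,x_{t-1})-G(t,x_t)$ is a cost sequence with every time good and $\bar c=G$. Lemma 3 gives $\mathcal W_{\rm on}(\epsilon)\le CG/\epsilon$.

*Lower bound.* Given an online $\epsilon$-private mechanism, take $\nu$ from Theorem 1 and move each word to a nearest feasible word. This at most doubles its distance to any $x\in\mathcal L$. Applying (2) with $Q=M(\cdot\mid x)$ and $f=2\epsilon d(x,\cdot)$, and then (3), gives $G\le(\kappa(\epsilon)+2\epsilon)\mathcal W_{\rm on}(\epsilon)$.

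*Packing numbers.* Every feasible word is within distance $r$ of a maximum $r$-packing. The uniform law on that packing gives $G\le\epsilon r+\log N(r)$.

Conversely, $G=0$ forces $|\mathcal L|=1$, so assume $u=e^{-G}<1$. By the definition of $G$, a closed ball of radius $3G/\epsilon$ about any feasible word has $\nu_{0,s_0}$-measure at least $(u-u^3)/(1-u^3)$. The balls about the points of a $6G/\epsilon$-packing are disjoint, so
$$N(6G/\epsilon)\le1+\frac1{u+u^2}.$$
If $G\le1/4$, the right side is below $2$, so $N(6G/\epsilon)=1$. Otherwise $\log N(6G/\epsilon)\le G+\log2\le4G$. Thus $G\le\min_r\{\epsilon r+\log N(r)\}\le10G$. ∎

## Appendix E. Proof of Theorem 5

*Lower bound.* Fix an online $\epsilon$-private mechanism and put $e_t=\mathbb P[Y_t\ne X_t]$. For $j\in[t]$, let
$$K_j=\{s:P^j(X_{t-j},s)<e^{-2\epsilon j}\},\qquad a_j=\mathbb P[Y_t=X_t\in K_j].$$
Two continuations of $X_{\le t-j}$ up to time $t$ differ in at most $j$ places. Therefore
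$$\mathbb P[Y_t=X_t=s\mid X_{\le t-j}]\le P^j(X_{t-j},s)\,e^{\epsilon j}\,\mathbb P[Y_t=s\mid X_{\le t-j}].$$
Summing over $s\in K_j$ and averaging gives $a_j\le e^{-\epsilon j}\mathbb P[Y_t\in K_j]\le e^{-\epsilon j}(a_j+e_t)$. So $t$ is $2\epsilon$-surprising with probability at most
$$e_t+\sum_ja_j\le e_t\Big(1+\sum_{j\ge1}\frac1{e^{\epsilon j}-1}\Big)\le2e_t .$$

Privacy in the last symbol also gives
$$\mathbb P[Y_t\ne X_t\mid X_{<t}]\ge e^{-\epsilon}\big(1-\max_sP(X_{t-1},s)\big)\ge\tfrac12e^{-\epsilon}\Big(1-\sum_sP(X_{t-1},s)^2\Big).$$
Summing both estimates over $t$ gives $\Gamma(2\epsilon)\le4\,\mathbb E\,d(X,Y)$.

*Upper bound.* Changing $x_t$ affects two membership indicators, each by a likelihood ratio of at most $\Lambda$. Mechanism 2 is therefore $\epsilon$-private.

Fix $x$, and put $\theta=\epsilon/16$, $A=A_\theta(x)$ and $U=U(x)$. Let $T$ be the set of times that are not $\theta$-surprising. For $t\in T$, let $\sigma$ be the preceding element of $T\cup\{0\}$, and define
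$$u_t=-\log(\pi_{t-1}P)(x_t),\qquad\psi_t=-\log\pi_t(x_t),\qquad\psi_0=0 .$$
Each reweighting multiplies every coordinate by at least $1/\Lambda$. Hence
$$u_t\le\psi_\sigma+g_t,\qquad g_t:=-\log P^{t-\sigma}(x_\sigma,x_t)+\tfrac\epsilon2(t-\sigma-1)\le\theta+\epsilon(t-\sigma-1). \tag{11}$$
When $\sigma=t-1$, we also have $g_t\le(1+\theta)(1-P(x_{t-1},x_t))$, because $g\le(1+g)(1-e^{-g})$. The gaps $t-\sigma-1$ sum to at most $A$, so $\sum_Tg_t\le2\epsilon(A+U)$.

For $s\ne x_t$, we have $\mathbb E\Lambda^{\mathbf 1\{s\in B_t\}}\le2$. Conditioning on whether $x_t\in B_t$ and applying Jensen's inequality gives
$$\mathbb E[\psi_t\mid B_{<t}]\le(1-\delta)\log\Big(1+\frac{2(e^{u_t}-1)}\Lambda\Big)+\delta\log(2e^{u_t}-1).$$
Let $T_1=\{t\in T:u_t\le\epsilon/4\}$ and $T_2=T\setminus T_1$. Membership of $t$ is determined by $B_{<t}$.

- On $T_1$, the right side is at most $4e^{-\epsilon/4}u_t\le u_t/2$. Here we used $e^u-1\le ue^u$ and $2e^u-1\le e^{2u}$.
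- On $T_2$, it is at most $u_t+\log2-(1-\delta)\epsilon/4\le u_t-\epsilon/8$.

Summing (11) over $T$ gives $\sum_T(u_t-\psi_t)\le\sum_Tg_t$. It follows that $\mathbb E\sum_{T_1}u_t\le4\epsilon(A+U)$, and so
$$\Psi:=\mathbb E\sum_{T_1}\psi_t\le16\epsilon e^{-\epsilon/4}(A+U)\le13e^{-\theta}(A+U).$$
Summing (11) over $T_2$ alone gives
$$\sum_{T_2}(u_t-\psi_t)\le\theta|T_2|+\epsilon A+\sum_{T_1}\psi_t .$$
The left side has expectation at least $2\theta\,\mathbb E|T_2|$, so $\mathbb E|T_2|\le16A+\Psi$.

At a time $t\in T$, the conditional error probability is $1-e^{-\psi_t}\le\min\{1,\psi_t\}$. Therefore
$$\mathbb E\,d(x,Y)\le A+\mathbb E|T_2|+\Psi\le17A+2\Psi\le27(A+e^{-\theta}U).$$
Averaging over $x\sim\mu$ completes the proof. ∎

## Appendix F. Proof of Theorem 6

*Parts (a) and (b).* In (a), let $\Delta(o,s)$ be half the length of a shortest even-length walk from $o$ to $s$. In (b), let it be the length of a shortest walk. Given the output $Y$ of any online $\epsilon$-private mechanism, set $O_0=s_0$ and let $O_t$ be a successor of $O_{t-1}$ that minimizes $\Delta(\cdot,Y_t)$. The word $O$ is feasible, online and $\epsilon$-private.

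Put $\Delta_t=\Delta(O_t,X_t)$. This is finite in both cases, since there is a suitable walk through $s_0$. Let $E_t$ be the event that $\Delta_{t-1}>0$ and:

- in (a), $X_t$ is the penultimate vertex of a fixed shortest even walk from $O_{t-1}$ to $X_{t-1}$;
- in (b), $X_t=X_{t-1}$.

Because the mechanism is online, $X_t$ has law $P(X_{t-1},\cdot)$ given $(X_{<t},Y_{<t})$. Thus $\mathbb P[E_t]\ge p\,\mathbb P[\Delta_{t-1}>0]$.

In (a), there is a walk from $O_{t-1}$ to $X_t$ of length $2(\Delta_{t-1}-\mathbf 1_{E_t})+1$. If $Y_t=X_t$, delete its first edge. Otherwise prepend the edge from $O_t$ to $O_{t-1}$.

In (b), $\Delta(O_{t-1},X_t)\le\Delta_{t-1}+1-\mathbf 1_{E_t}$. If $Y_t=X_t$, the move reduces this distance by one or keeps it at zero. Otherwise it increases the distance by at most $\ell-1$.

With $b=1$ in (a) and $b=\ell$ in (b), we obtain
$$\Delta_t\le\Delta_{t-1}-\mathbf 1_{E_t}+b\,\mathbf 1\{Y_t\ne X_t\}.$$
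Summing gives $\mathbb E\Delta_n+p\sum_{t<n}\mathbb P[\Delta_t>0]\le b\,\mathbb E\,d(X,Y)$. The left side is at least $p\,\mathbb E\,d(X,O)$.

*Part (c).* Run Mechanism 1. After a restart at time $\tau$ with new guide $z$, follow a feasible walk of length $D$ from the current output to $z_{\tau+D}$, and then follow $z$. If $\tau+D>n$, follow any feasible walk. If another restart occurs first, begin again from the current output.

The result is an online function of the private transcript, and it adds at most $D$ errors per restart. By Theorem 2, its expected error is at most $C(1/\epsilon+D)\Phi(\epsilon)$. Theorem 3 completes the proof. ∎

## Appendix G. Proof of Theorem 7

Condition on $Y_{<t}$. Let $\pi$ be the conditional law of $X_t$, let $s^*$ be a mode of $\pi$, and let $Q_s$ be the law of $Y_t$ when $x_t=s$. Privacy of the first $t$ outputs gives $Q_s\le e^\epsilon Q_{s'}$ for all $s,s'$. Hence
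$$\mathrm{KL}(Q_s\|Q_{s^*})\le\sum(Q_s-Q_{s^*})\log\frac{Q_s}{Q_{s^*}}\le\epsilon(e^\epsilon-1).$$
The conditional mutual information between $X_t$ and $Y_t$ is at most $\sum_s\pi(s)\mathrm{KL}(Q_s\|Q_{s^*})$, and so at most $\epsilon(e^\epsilon-1)(1-\pi(s^*))$. The conditional error probability is
$$\sum_s\pi(s)(1-Q_s(s))\ge e^{-\epsilon}\sum_s\pi(s)(1-Q_{s^*}(s))\ge e^{-\epsilon}(1-\pi(s^*)).$$
For $\epsilon\le1$, these estimates give
$$I(X;Y)=\sum_tI(X_t;Y_t\mid Y_{<t})\le\epsilon e^\epsilon(e^\epsilon-1)\,\mathbb E\,d(X,Y)\le5\epsilon^2\,\mathbb E\,d(X,Y).$$
Applying (5) with $b=\epsilon^2$ proves the first inequality, and Theorem 2 proves the second. ∎
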